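# From Biased Sampling to Model Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the models of a Boolean formula can be approximately counted using a sampler that is very far from uniform. Say that a sampler has *deficit* Δ if, on the formula and on every satisfiable restriction of it, the entropy of its output is within Δ of the logarithm of the number of models. Such a sampler may miss all but an $e^{-\Delta}$ fraction of the models. For formulas on $n$ variables and $1\le\Delta\le n/4$, we give a polynomial-time reduction that only fixes variables and estimates the logarithm of the count to within $O(\sqrt{n\Delta}\,\log^2(n/\Delta))$. It yields a high-confidence lower bound with every sampler, whatever its deficit. If the deficit bound also holds after variable equivalences are added, a second method approximates the count within a factor $1\pm\varepsilon$ using $\mathrm{poly}(n,e^{\Delta},1/\varepsilon)$ samples. For black-box methods, this exponential dependence on Δ is necessary.

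## 1 Introduction

Local search can often produce many solutions of a formula whose solutions nobody can count. It is natural to ask how much those solutions reveal about the count. Jerrum, Valiant, and Vazirani [1986] showed that almost uniform samples, drawn from a formula and its restrictions, determine the count to any desired accuracy. Practical samplers rarely come with such a guarantee.

Gomes, Hoffmann, Sabharwal, and Selman [2007] found a way to use them anyway. Their method, `SampleCount`, returns a lower bound that is correct with high probability for any sampler. It does not say how far below the truth that bound lies. Later lower-bounding methods based on importance sampling share this feature [Gogate and Dechter, 2007; Kroc *et al.*, 2008]. Hashing gives two-sided guarantees, but the solver must then handle long parity constraints [Stockmeyer, 1983; Gomes *et al.*, 2006; Chakraborty *et al.*, 2013]. Sharp analyses of the classical reduction, such as that of Adar [2025], assume exact conditional samples. This leaves the question behind `SampleCount`: *how biased can a sampler be and still let us count?*

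We show that the bias can be exponential. We measure it by the deficit Δ, the entropy that the sampler loses relative to the uniform distribution on each formula it is given. Let $M$ be the model count and $n$ the number of variables.

* `HindsightCount` adds only unit clauses to the formula. Its lower bound is valid for every sampler (Theorem 1). If the deficit is at most Δ, where $1\le\Delta\le n/4$, the logarithm of the bound is within $O(\sqrt{n\Delta}\,\log^2(n/\Delta))$ of $\ln M$ (Theorem 2 and Corollary 1). Thus any deficit $o(n)$ determines $\ln M$ up to $o(n)$.
* `LandmarkCount` also adds variable equivalences, the second operation of `SampleCount`. If the deficit on the resulting formulas is at most Δ, it approximates $M$ within $1\pm\varepsilon$ using $\mathrm{poly}(n,e^\Delta,1/\varepsilon)$ samples (Theorem 3). An efficient sampler with logarithmic deficit therefore gives a fully polynomial approximation scheme.
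* No black-box method achieves such a scheme for a superlogarithmic deficit (Theorem 4).

To our knowledge, the first result is the first general reduction from counting to sampling that tolerates exponential bias while adding only short constraints. A folklore way to reduce bias is to sample many disjoint copies of the formula and keep a random one. That needs a guarantee on larger formulas, and it gains nothing when the deficit is proportional to the formula size.

### 1.1 Main Idea

**(a) Multipliers from frequencies [Jerrum *et al.*, 1986; Wei and Selman, 2005].** The classical strategy fixes one variable at a time and multiplies by the inverse frequency of the chosen value in fresh samples. Every step exposes it to the full bias of the sampler. Consider a formula with no clauses, and a sampler that sets the first free variable to 0 and the others at random. The deficit is only $\ln 2$, yet the strategy, run in the natural order, reports 1 instead of $2^n$.

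**(b) Multipliers from coins [Gomes *et al.*, 2007].** `SampleCount` chooses each value by a fair coin and multiplies by 2. Every model survives with a known probability, so Markov's inequality gives a valid lower bound. However, the coins may discard most of the solution space.

**(c) Multipliers in hindsight.** `HindsightCount` takes the *values* from a sample and uses its coins to choose the *variables*. It fixes a large random batch of variables according to one sample, so the formula stays satisfiable and the deficit is paid only once per batch. The chance that a model survives now depends on how much it agrees with the samples. We therefore wait until a final model is in hand and compute the multipliers for that model.

This could fail if the final model agreed with the earlier samples too often. The key step shows that the final model carries little information about which variables were chosen, and that this limits the excess agreement. Fixing random variables to weaken correlations is an established tool [Montanari, 2008; Raghavendra and Tan, 2012], which Anari *et al.* [2024] use to sample many variables at once. Those arguments condition a single distribution. Here the distributions used at successive steps need not be consistent with one another.

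**(d) Comparisons from equivalences.** Equivalences can express "the first $t$ variables equal either $u$ or $u'$". A biased sampler then compares two arbitrary subproblems, although coarsely. `LandmarkCount` compares subproblems with a few whose counts it has already bounded, and uses the outcomes to guide the tree walk of Sinclair and Jerrum [1989]. Liu and Yin [2026] also drive this walk with coarse lower estimates. Our proof that few comparison points suffice is a tournament argument in the style of Ko [1983].

## 2 Preliminaries

Let $F$ be a formula on $n$ variables with $M\ge1$ models. A *restriction* of $F$ is obtained by adding unit clauses. An *extended restriction* may also add equivalences $x_i=x_j$ or $x_i=\neg x_j$. Models are always $n$-bit strings, and $M(G)$ is the number of models of $G$. Arithmetic operations have unit cost.

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, all with natural logarithms. We write $a_+$ for $\max(a,0)$.

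A *sampler*, given $G$, returns a model of $G$ or fails. Its output distribution $q_G$ depends only on $G$, and calls are independent. It has *deficit at most* Δ on a family of formulas if, for every satisfiable $G$ in the family, it never fails and
$$H(q_G)\ge \ln M(G)-\Delta .$$
For example, this holds if it always returns a model and no model has probability above $e^\Delta/M(G)$.

**Proposition 1 (Pinsker's inequality).** *For distributions $p,q$ and any event $E$, $\mathrm{KL}(p\|q)\ge2(p(E)-q(E))^2$.*

**Proposition 2.** *Let $q$ be a distribution on Ω with $H(q)\ge\ln|\Omega|-\Delta$, and let $K=16e^{4\Delta}$. If $E\subseteq\Omega$ and $|E|\le|\Omega|/K$, then $q(E)\le1/4$.*

*Proof.* We have $H(q)\le\ln2+\ln|\Omega|-q(E)\ln K$ and $\ln K=4(\Delta+\ln 2)$. □

**Proposition 3.** *If $B\sim\mathrm{Bin}(k,p)$ and $w=k/(B+2)$, then $\mathbb E[w]\le1/(p+1/k)$ and $\mathbb E[\ln w]\ge-\ln(p+2/k)$.*

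*Proof.* With $B'\sim\mathrm{Bin}(k-1,p)$,
$$1=\mathbb E\tfrac{B}{B+1}+\mathbb E\tfrac1{B+1}=kp\,\mathbb E\tfrac1{B'+2}+\mathbb E\tfrac1{B+1}\ge(kp+1)\,\mathbb E\tfrac1{B+2}.$$
The second claim is Jensen's inequality. □

## 3 Model Counting Using Exponentially Biased Samples

`HindsightCount` (Algorithm 1) has one parameter, an integer $k$ with $2\le k\le n$. It runs for $R=\lceil2k\ln k\rceil$ rounds and uses two subroutines.

`RandomList` draws uniformly, with replacement, from $n+k$ tokens: the $n$ variables and $k$ copies of a stop symbol. It returns the list of variables drawn before the first stop. Each variable occurs $1/k$ times in expectation and is absent with probability $k/(k+1)$. Sums and products over a list count repetitions.

`Dive`$(G,r)$ simulates the remaining rounds on a copy of $G$. In each of the rounds $r,\dots,R$, it draws a sample and a random list, and fixes the listed variables to their values in the sample. It then returns one more sample from the resulting formula.

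```
Params: integer k with 2 ≤ k ≤ n;  R = ⌈2k ln k⌉
Input : A formula F over n variables
Output: An estimate W (0 if any call to the sampler fails)
begin
    G ← F
    for r ← 1 to R do
        y^1, ..., y^k ← k independent calls to Dive(G, r)
        x^r ← Sample(G)
        for each variable i do
            w^r_i ← k / (2 + #{ j : y^j_i = x^r_i })
        J_r ← RandomList()
        fix in G each variable of J_r to its value in x^r
    z ← Sample(G)
    return W as given by (1)
end
```
Algorithm 1: `HindsightCount`

The output is
$$W=\prod_{r=1}^R\ \prod_{i\in J_r}\frac{w^r_i}{\kappa_r(z)},\qquad\text{where}\quad \kappa_r(z)=\frac1n\sum_{i:\,z_i=x^r_i}w^r_i. \tag{1}$$
The algorithm makes $O(k^3\ln^2k)$ calls to the sampler, a number independent of $n$.

### 3.1 Correctness Analysis of `HindsightCount`

**Theorem 1.** *For every sampler, $\mathbb E[W]\le M$. Hence, for $0<\delta<1$, the lower bound $\delta W\le M$ is correct with probability at least $1-\delta$.*

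*Proof.* For each model σ of $F$, let
$$W_\sigma=\prod_r\prod_{i\in J_r}\frac{\mathbf 1[\sigma_i=x^r_i]\;w^r_i}{\kappa_r(\sigma)},$$
where $0/0=0$, and let $W_\sigma=0$ if a call fails. Condition on everything that precedes the choice of $J_r$, and on the length of $J_r$. The entries of $J_r$ are then independent and uniform. By the definition of $\kappa_r$, each factor of round $r$ has mean at most 1. Thus $\mathbb E[W_\sigma]\le1$.

The final model $z$ agrees with $x^r$ on $J_r$ for every $r$. So $W=W_z\le\sum_\sigma W_\sigma$, and $\mathbb E[W]\le M$. Markov's inequality gives the second claim. □

The proof remains valid if an adversary who sees all earlier coins supplies the samples and the positive weights. For fixed $k$, the algorithm is thus a constant-round public-coin proof of a lower bound on $M$, like that of Goldwasser and Sipser [1986] but without hashing.

### 3.2 Quality of the Bound

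**Theorem 2.** *There is an absolute constant $C$ such that, if the sampler has deficit at most Δ on the restrictions of $F$, then*
$$\mathbb E[\ln W]\ge\ln M-\Gamma,\qquad\text{where}\quad\Gamma=C\left(k\Delta+\frac nk\right)\ln^2k .$$

We prove this through three lemmas. Let $J=(J_1,\dots,J_R)$. For $1\le r\le R+1$, let $P_r$ consist of the lists $J_1,\dots,J_{r-1}$ and the values given to their variables. It does not include the other coordinates of the samples. Let $G_r$ be the restriction determined by $P_r$. For $v\in\{0,1\}$, define
$$\zeta^r_i(v)=\Pr[z_i=v\mid P_r],\qquad u^r_i(v)=\Pr[x^r_i=v\mid P_{r+1}].$$
Then $\zeta^r_i(v)$ is a martingale in $r$.

Given $P_r$, each dive of round $r$ has the conditional distribution of $z$ and is independent of the samples and lists used to compute $z$. Given $P_{r+1}$, the sample $x^r$, the final model $z$ and the dives of round $r$ are mutually independent.

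The first lemma says that the fixed variables account for nearly all the entropy, and that $z$ reveals little about the lists.

**Lemma 1.** *We have*
$$\frac1k\sum_{r=1}^R\sum_{i=1}^nH(x^r_i\mid P_r)\ge\ln M-R\Delta-\frac nk\qquad\text{and}\qquad I(z;J)\le(R+1)\Delta .$$

*Proof.* Let $m_r=\mathbb E[\ln M(G_r)]$ and $h_r=H(x^r_{J_r}\mid P_r,J_r)$. The list $J_r$ is independent of $(P_r,x^r)$, and $x^r$ is a model of $G_{r+1}$. Therefore
$$m_r-\Delta\le H(x^r\mid P_r,J_r)=h_r+H(x^r\mid P_{r+1})\le h_r+m_{r+1}.$$
Summing over $r$ gives
$$\sum_rh_r\ge\ln M-R\Delta-m_{R+1}. \tag{2}$$
The expected number of variables never fixed is $n(1+1/k)^{-R}\le n/k$, so $m_{R+1}\le n/k$. Subadditivity gives $h_r\le\frac1k\sum_iH(x^r_i\mid P_r)$. This proves the first claim.

The values fixed in each round are functions of $(z,J)$, and the lists after round $r$ are independent of $P_{r+1}$. By the chain rule and (2),
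$$H(z\mid J)=\sum_rh_r+H(z\mid P_{R+1})\ge\sum_rh_r+m_{R+1}-\Delta\ge\ln M-(R+1)\Delta.$$
Since $H(z)\le\ln M$, the second claim follows. □

The next lemma turns this into approximate consistency between the sample of each round and the final model.

**Lemma 2.** *Let $e^r_i=u^r_i(1)-\zeta^{r+1}_i(1)$. Then $\sum_{r,i}\mathbb E[(e^r_i)^2]\le k\,I(z;J)+n/2$.*

*Proof.* Let $s_1,\dots,s_\tau$ be the tokens drawn to form $J$, ending with the $R$-th stop, and pad this sequence with blanks. Let $Q_t$ record $s_1,\dots,s_{t-1}$ and the values given to the variables among them. Since $Q_t$ is a function of $(z,s_{<t})$ and determines $s_{<t}$, the chain rule gives
$$I(z;J)\ge\sum_tI(z;s_t\mid s_{<t})\ge\sum_tI(z;s_t\mid Q_t).$$

For $t\le\tau$, the record $Q_t$ determines the round $r$ in which $s_t$ is drawn. Put $\alpha_{t,i}=\Pr[x^r_i=1\mid Q_t]$. For all $t$, put $\beta_{t,i}=\Pr[z_i=1\mid Q_t]$.

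For $t\le\tau$, the token $s_t$ is drawn independently of $Q_t$ and $x^r$. If $s_t=i$, then $z_i=x^r_i$. Hence $\Pr[z_i=1\mid Q_t,\,s_t=i]=\alpha_{t,i}$.

Write $I(z;s_t\mid Q_t)$ as the expected relative entropy between the laws of $z$ given $(Q_t,s_t)$ and given $Q_t$. When $s_t=i$, apply Proposition 1 to the event $z_i=1$. This yields
$$I(z;J)\ge\frac2{n+k}\,\mathbb E\sum_{t\le\tau}\sum_i(\alpha_{t,i}-\beta_{t,i})^2=\frac2k\,\mathbb E\sum_{t:\,s_t=\text{stop}}\ \sum_i(\alpha_{t,i}-\beta_{t,i})^2.$$
The equality holds because, given $Q_t$ with $t\le\tau$, a stop has probability $k/(n+k)$.

If $s_t$ is the $r$-th stop, then $u^r_i(1)=\alpha_{t,i}$ and $\zeta^{r+1}_i(1)=\beta_{t+1,i}$. So
$$(e^r_i)^2\le2(\alpha_{t,i}-\beta_{t,i})^2+2(\beta_{t+1,i}-\beta_{t,i})^2.$$
The first terms have expected sum at most $k\,I(z;J)$. For each $i$, the sequence $\beta_{t,i}$ is a martingale in $[0,1]$, so its squared increments have expected sum at most $1/4$. The second terms therefore contribute at most $n/2$. □

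The last lemma bounds the excess agreement between $z$ and the earlier samples.

**Lemma 3.** *Let $\bar\kappa_r=\mathbb E[\kappa_r(z)\mid P_{r+1}]$. Then*
$$\sum_r\mathbb E[(\bar\kappa_r-1)_+]\le\frac{2k}{n}I(z;J)+1+32\ln(k+1)+\frac{2R}k.$$

*Proof.* Let $a^r_i(v)=\zeta^r_i(v)+1/k$. Conditional independence and Proposition 3 give
$$\bar\kappa_r\le\frac1n\sum_i\sum_{v}u^r_i(v)\,\frac{\zeta^{r+1}_i(v)}{a^r_i(v)}.$$
Fix $r$ and $i$. Abbreviate $u=u^r_i$, $a=a^r_i$, $\zeta=\zeta^r_i$, $\zeta'=\zeta^{r+1}_i$ and $e=e^r_i$. Put $f=(\zeta'-\zeta)/a$, a function of $v$. Then $f>-1$, $\ \zeta'/a\le1+f$ and $\sum_va(v)f(v)=0$. Hence
$$\sum_vu(v)\frac{\zeta'(v)}{a(v)}-1\le\sum_v\bigl(u(v)-a(v)\bigr)f(v).$$

Let $\psi(f)=f-\ln(1+f)\ge0$. We claim that, for each $v$,
$$(u-a)f\le e^2+16\,\psi(f)+1/k. \tag{3}$$
If $f>3$, then $(u-a)f\le f\le2\psi(f)$. Otherwise $\psi(f)\ge f^2/8$. Since $|u-\zeta'|=|e|$ and $a\le3/2$,
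$$(u-a)f=(u-\zeta')f+af^2-f/k\le e^2+2f^2+1/k.$$
This proves (3).

Now $\mathbb E[f]=0$ and $1+f=a^{r+1}_i(v)/a^r_i(v)$. For fixed $i$ and $v$, the sum over rounds therefore telescopes:
$$\sum_r\mathbb E[\psi(f)]=\mathbb E\ln\frac{a^1_i(v)}{a^{R+1}_i(v)}\le\ln(k+1).$$
The right side of (3) is nonnegative, so its sum over $i$ and $v$ bounds $n(\bar\kappa_r-1)_+$. Summing over $r$ and applying Lemma 2 completes the proof. □

*Proof of Theorem 2.* By (1) and $\ln\kappa\le\kappa-1$,
$$\ln W\ge\sum_r\sum_{i\in J_r}\ln w^r_i-\sum_r|J_r|\bigl(\kappa_r(z)-1\bigr). \tag{4}$$
By Proposition 3, and because cross-entropy is at least entropy,
$$\mathbb E[\ln w^r_i]\ge-\mathbb E\ln\bigl(\zeta^r_i(x^r_i)+2/k\bigr)\ge H(x^r_i\mid P_r)-\ln(1+4/k).$$
The list $J_r$ is independent of the weights of round $r$. By Lemma 1, the first sum in (4) thus has expectation at least
$$\ln M-R\Delta-n/k-4Rn/k^2.$$

Since $P_{r+1}$ determines $|J_r|$, the second sum has expectation $\sum_r\mathbb E[|J_r|(\bar\kappa_r-1)]$. Let $\ell=\lceil6(n/k)\ln k\rceil$. The length $|J_r|$ is geometric with mean $n/k$, so
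$$\mathbb E\bigl[|J_r|\,\mathbf 1[|J_r|\ge\ell]\bigr]=(\ell+n/k)(1+k/n)^{-\ell}\le2\ell/k^3.$$
Also $\bar\kappa_r\le k$. By Lemma 3, the second sum has expectation at most
$$\ell\sum_r\mathbb E[(\bar\kappa_r-1)_+]+\frac{2\ell R}{k^2}=O\Bigl(I(z;J)\ln k+\frac nk\ln^2k\Bigr).$$
Finally, $I(z;J)=O(k\Delta\ln k)$ by Lemma 1. □

**Corollary 1.** *Let $\overline W$ be the average of $t$ independent runs. Under the hypothesis of Theorem 2, with probability at least $1-\delta-2^{-t}$,*
$$\ln M-2\Gamma-2-\ln(t/\delta)\le\ln(\delta\overline W)\le\ln M.$$
*For $1\le\Delta\le n/4$, the choice $k=\lfloor\sqrt{n/\Delta}\rfloor$ gives $\Gamma=O(\sqrt{n\Delta}\,\ln^2(n/\Delta))$.*

*Proof.* Let $X=\ln(M/W)$. Theorem 1 gives $\mathbb E[(-X)_+]\le\mathbb E[W/M]\le1$, so Theorem 2 gives $\mathbb E[X_+]\le\Gamma+1$. Each run thus has $X\le2\Gamma+2$ with probability at least $1/2$. One such run implies the left inequality. The right inequality follows from $\mathbb E[\overline W]\le M$ and Markov's inequality. □

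## 4 Accurate Counts Using Variable Equivalences

We now describe `LandmarkCount` (Algorithm 2). It takes $\Delta\ge0$ and $0<\varepsilon<1$ as parameters and sets
$$K=16e^{4\Delta},\quad\gamma=\frac{\varepsilon}{400nK},\quad\eta=\frac\gamma8,\quad\Lambda=\frac{4K}\gamma,\quad T=\Bigl\lceil\frac{6n^2\Lambda}\eta\Bigr\rceil,\quad A=8(n+1)T\Lambda.$$
It works on the binary tree of prefixes of assignments. The level of a node $u$ is its length, and $M(u)$ is the number of models with prefix $u$.

**Matches.** Let $u\ne u'$ be nodes on the same level. Fix the variables on which they agree. Choose one position $j$ on which they differ, and tie each other such position $i$ to $x_j$ if $u_i=u_j$, and to $\neg x_j$ otherwise. The models of this extended restriction are exactly the models of $F$ with prefix $u$ or $u'$.

Sample this formula $12n+40$ times. The prefix seen more often *beats* the other, with ties broken lexicographically. Every node beats itself. Each match is played when first needed, and its result is remembered.

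**Weights.** The algorithm stores some nodes, called *landmarks*, each with a numerical value. For a node $u$ on one of the levels $1,\dots,n-1$, let $L(u)$ be the maximum of 0 and the numbers $\mathrm{value}(a)/K$ over all landmarks $a$ that $u$ beats. For a leaf, let $L(u)$ be 1 if $u$ is a model and 0 otherwise. The edge from $u$ to its parent has weight $L(u)$.

**Excursions.** Given a node $a$ and a number $g>0$, take the subtree of $a$ and join a new vertex $o$ to $a$ by an edge of weight $g$. An *excursion* is a random walk from $o$ that chooses edges in proportion to their weights. It stops on returning to $o$ or after $T$ steps. Let $Y_g$ be its number of visits to level $n$.

`Estimate`$(a)$ computes an empirical mean $\overline Y_g$ of $Y_g$ for each $g\in\{1,2,4,\dots,2^n\}$, and returns $\max_g g(\overline Y_g-2\eta)$. We use enough excursions that, with probability 0.99, every empirical mean in the whole algorithm is within η of its expectation. Since $0\le Y_g\le T$, polynomially many suffice by Hoeffding's inequality.

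`Explore` picks $g$ uniformly from the same set and $s$ uniformly from $\{1,\dots,T\}$. It runs an excursion with $a$ equal to the root. If the walk is at an internal tree node at step $s$, it picks a uniform child $u$ of that node and returns a sample of $F$ restricted to the prefix $u$. Otherwise it returns nothing.

```
Params: Δ ≥ 0, 0 < ε < 1;  N = ⌈An/γ⌉
Input : A formula F over n variables
Output: An estimate W of the model count of F
begin
    repeat ⌈K ln(200/ε)⌉ times                    (one phase)
        for each level t = 1, ..., n−1, call Explore N times
        for t ← n−1 downto 1 do
            for each model y obtained for level t do
                a ← the first t bits of y
                store landmark a with value Estimate(a)
    g ← the maximizer in Estimate(root)
    return W = g · (mean of Y_g over fresh excursions at the root)
end
```
Algorithm 2: `LandmarkCount`

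### 4.1 Correctness Analysis of `LandmarkCount`

**Theorem 3.** *`LandmarkCount` uses $\mathrm{poly}(n,e^\Delta,1/\varepsilon)$ sampler calls, evaluations of $F$ and other operations. For every sampler, $\mathbb E[W]\le M$. If the sampler has deficit at most Δ on the extended restrictions of $F$, then $|W-M|\le\varepsilon M$ with probability at least $3/4$.*

Call a non-root node $u$ *good* if $L(u)\ge M(u)/\Lambda$. All leaves are good, and a good node stays good because weights never decrease. Let $d(v)$ be the total weight of the edges at $v$.

**Lemma 4.** *Fix the weights. Let $V(v)$ be the number of visits of an excursion to a node $v$ in the subtree of $a$.*

*(i) $g\,\mathbb E[V(v)]\le d(v)$. In particular, $g\,\mathbb E[Y_g]\le M(a)$.*

*(ii) Suppose that $L(u)\le M(u)$ for all $u$, that $g\ge M(a)/\Lambda$, and that $M(v)\ge1$. If every prefix of $v$ longer than $a$ is good, then $g\,\mathbb E[V(v)]\ge(1-\eta)d(v)$.*

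*Proof.* By reversibility, $g$ times the probability of a path from $o$ to $v$ equals $d(v)$ times the probability of the reversed path. Summing over paths of at most $T$ steps that do not revisit $o$,
$$g\,\mathbb E[V(v)]=d(v)\Pr[\text{a walk from }v\text{ reaches }o\text{ within }T\text{ steps}].$$
This proves (i).

For (ii), consider a node $u$ on the path from $v$ to $a$, and let $c\ge M(u)/\Lambda$ be the weight of the edge above it. The edges below $u$ have total weight at most $nM(u)$. By the mean return time formula, a walk from $u$ crosses the edge above $u$ in expected time at most $1+2nM(u)/c\le3n\Lambda$. There are at most $n+1$ such edges, so the expected time from $v$ to $o$ is at most $6n^2\Lambda\le\eta T$. Markov's inequality proves (ii). □

*Proof of Theorem 3.* There are polynomially many landmarks, and evaluating a weight takes at most one match against each. This gives the cost bound.

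For the analysis, we may regard all matches as played in advance. The weights and $g$ are then fixed before the final excursions, so Lemma 4(i) gives $\mathbb E[W]\le M$.

Now assume the deficit bound. If $M(u)<M(u')/K$, then Proposition 2 and Hoeffding's inequality show that $u$ beats $u'$ with probability at most $e^{-(12n+40)/8}$. There are at most $4^n$ matches. So with probability at least 0.99,
$$u\text{ beats }u'\ \Longrightarrow\ M(u)\ge M(u')/K\qquad\text{for all }u,u'. \tag{5}$$
Fix match results satisfying (5). We analyze an idealized run in which any empirical mean with error above η is replaced by its expectation. It coincides with the real run with probability at least 0.99.

*Accuracy of the estimates.* By Lemma 4(i),
$$g(\overline Y_g-2\eta)\le g\,\mathbb E[Y_g]-\eta g\le M(a)-\eta g. \tag{6}$$
Together with (5), this keeps $L(u)\le M(u)$ true throughout. Let $M'(a)$ count the models below $a$ whose prefixes longer than $a$ are all good. If $M(a)\ge1$, apply Lemma 4(ii) with $M(a)/2<g\le M(a)$ to get
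$$\texttt{Estimate}(a)\ge M'(a)-4\eta M(a). \tag{7}$$

*Exploration reaches new models.* Call a model *covered* if all its nonempty prefixes are good. Condition on the state at the start of a phase, and let $U$ be the number of uncovered models. Call the shortest nonempty prefix of an uncovered model that is not good a *frontier node*. The frontier nodes partition the uncovered models.

Let $u$ be a frontier node with parent $v$. When $M/2<g\le M$, Lemma 4(ii) applies to $v$, and $d(v)\ge M(u)/\Lambda$. So `Explore` calls the sampler on $u$ with probability at least
$$\frac1{n+1}\cdot\frac1T\cdot\frac{M(u)}{2\Lambda M}\cdot\frac12=\frac{2M(u)}{AM}.$$
Let $B_u$ be the set of models that this call returns with probability at least $1/(2M(u))$. Their total probability is at least $1/2$, so $|B_u|\ge M(u)/K$ by Proposition 2. Thus $B=\bigcup_uB_u$ consists of at least $U/K$ uncovered models, and `Explore` returns each of them with probability at least $1/(AM)$.

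*Few models of $B$ stay uncovered.* Let $S_t$ be the set of models whose prefixes of lengths $t,\dots,n$ are good once level $t$ has been processed. Thus $S_n$ contains all models, and $S_1$ is the covered set at the end of the phase.

Condition on the processing of the levels deeper than $t$, which is independent of the $N$ draws for level $t$. Call a node $u$ on level $t$ *rich* if $M(u)\ge1$ and at least $\gamma M(u)$ of its models lie in $S_{t+1}$. At most $\gamma M$ models of $S_{t+1}$ lie below nodes that are not rich.

Divide the rich nodes into at most $n$ classes according to $\lfloor\log_2M(u)\rfloor$. If a rich node $u$ beats a new landmark $a$ in its class, then (7) gives
$$L(u)\ge\frac{\gamma M(a)}{2K}\ge\frac{M(u)}\Lambda,$$
so $u$ is good. Call a rich node *missed* if it beats no new landmark in its class.

Consider one extra independent draw for level $t$. Among the $N+1$ draws, each class contains at most one whose prefix beats no other draw of that class. By symmetry, the extra draw has a missed prefix with probability at most $n/(N+1)$. The expected number of models of $B$ with a missed prefix is therefore at most $AMn/(N+1)\le\gamma M$. Hence $\mathbb E|(B\cap S_{t+1})\setminus S_t|\le2\gamma M$, and $\mathbb E|B\setminus S_1|\le2n\gamma M$.

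*The final estimate.* Each phase thus leaves at most $(1-1/K)U+2n\gamma M$ models uncovered in expectation. After all phases,
$$\mathbb E[U]\le\varepsilon M/200+2n\gamma KM=\varepsilon M/100.$$
With probability at least 0.9 we have $U\le\varepsilon M/10$. Then (7) gives $\texttt{Estimate}(\text{root})\ge(1-\varepsilon/5)M$.

By (6), the maximizer $g$ satisfies $(1-\varepsilon/5)M\le g\,\mathbb E[Y_g]\le M$ and $\eta g\le\varepsilon M/5$. The output is within $\eta g$ of $g\,\mathbb E[Y_g]$, and hence within $\varepsilon M$ of $M$. The total failure probability is at most 0.12. □

### 4.2 The Dependence on the Deficit Is Necessary

Call an algorithm *black-box* if it accesses $F$ only by evaluating it at assignments and by calling the sampler on extended restrictions.

**Theorem 4.** *There are constants $c,C'>0$ such that the following holds for $n\ge 2$ and $C'\ln n\le\Delta\le n$. Suppose a black-box algorithm estimates $\ln M$ within $c\Delta$ with probability $3/4$, for every $F$ on $n$ variables and every sampler of deficit at most Δ on its extended restrictions. Then it makes at least $e^{c\Delta}$ queries in the worst case.*

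*Proof.* Let $d=\lfloor\Delta/2\rfloor$ and $t=\lfloor d/8\rfloor$. The constraints of a consistent query define an affine subspace of $\{0,1\}^n$, and an evaluation corresponds to a single point. There are at most $(2n+2)^n$ such subspaces. A union bound over them shows that some set $S$ of at most $n^22^t$ points meets all those of codimension at most $t$. For large $C'$, $|S|\le2^{d/4}$.

Let $D$ be a random subcube in which each variable is independently free with probability $d/n\le1/2$, and is otherwise fixed to a random value. With probability at least 0.9, its dimension lies between $d/2$ and $2d$.

Compare the model sets $S$ and $S\cup D$. In both cases, let the sampler return the first point of $S$ satisfying the query, or else the first model satisfying it, if there is one. When the dimension of $D$ is in the stated range, both counts are at most $e^\Delta$, so both samplers have deficit at most Δ. The two counts differ by a factor of at least $2^{d/4}$.

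The answers to a query differ only if its subspace has codimension above $t$ and meets $D$. Pairing up variables within each equivalence class shows that such a query implies at least $t/2$ unit clauses or equivalences on disjoint variables. Independently, each is violated by all of $D$ with probability at least $1/8$. So the subspace meets $D$ with probability at most $(7/8)^{t/2}$.

Fix the coins of the algorithm and consider its queries on $S$. If there are fewer than $\frac1{10}(8/7)^{t/2}$, its run on $S\cup D$ is identical with probability at least 0.9. It then cannot have error below $(d/8)\ln2$ with probability $3/4$ in both cases. Taking $c$ small and $C'$ large proves the theorem. □

In this range of Δ, Theorems 3 and 4 show that counting within a factor of 2 takes $e^{\Theta(\Delta)}$ black-box queries.

## 5 Extending `HindsightCount`

**Weighted counting.** Give each model a positive weight $\phi(x)$, and let $Z(G)$ be the total weight of the models of $G$. Define the deficit as $\ln Z(G)-H(q_G)-\mathbb E_{q_G}[\ln\phi]$, the relative entropy from $q_G$ to the weighted distribution. Theorems 1 and 2 then hold with $\phi(z)W$ and $Z(F)$ in place of $W$ and $M$.

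For Theorem 1, use $\phi(z)W\le\sum_\sigma\phi(\sigma)W_\sigma$. For Theorem 2, only Lemma 1 changes. Every random model $x$ of $G$ satisfies $H(x)+\mathbb E[\ln\phi(x)]\le\ln Z(G)$. With $m_r=\mathbb E[\ln Z(G_r)]$, we therefore still have $m_r-\Delta\le h_r+m_{r+1}$, and so
$$H(z\mid J)+\mathbb E[\ln\phi(z)]\ge\ln Z(F)-(R+1)\Delta.$$
This gives the same bound on $I(z;J)$. Since $\sum_rh_r\ge H(z\mid J)-n/k$, the rest of the proof applies.

**Samplers that are rarely right.** Suppose only that $q_G\ge\theta q'_G$ pointwise on every satisfiable restriction, where $q'$ has deficit at most Δ. Each call can be viewed as using $q'$ with probability θ. A run makes $m=O(k^3\ln^2k)$ calls, so with probability $\theta^m$ it is a run with $q'$. The proof of Corollary 1 then applies with $2^{-t}$ replaced by $(1-\theta^m/2)^t$.

**Corollary 2.** *Fix $\varepsilon>0$. Suppose a polynomial-time sampler satisfies one of the following uniformly on all satisfiable restrictions of a family of formulas on $n$ variables:*

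1. *its deficit is $o(n)$;*
2. *it always returns a model, and this model can be coupled to a uniform model at expected Hamming distance $o(n)$;*
3. *its total variation distance from uniform is at most $1-n^{-O(1)}$.*

*Then $\ln M$ can be estimated within $\varepsilon n$, with probability $3/4$, in polynomial time.*

*Proof.* Choose a constant $k$ with $2Ck^{-1}\ln^2k\le\varepsilon/2$, and count by enumeration when $n$ is small. Case 1 is Corollary 1.

In case 2, let $x$ be the sample and $y$ the uniform model. Then $H(y)\le H(x)+H(x\oplus y)$, and $H(x\oplus y)=o(n)$ by subadditivity and concavity. So case 1 applies.

In case 3, the pointwise minimum of $q_G$ and the uniform distribution has mass at least $\theta=n^{-O(1)}$. Its normalization $q'_G$ has deficit at most $\ln(1/\theta)$. Averaging $t=\lceil6\theta^{-m}\rceil$ runs then suffices. □

**Many-valued variables.** Suppose each value of a many-valued variable is encoded by its own Boolean variable. Fixing one binary digit of the value then amounts to adding unit clauses, so the algorithm can run on these digits. For Latin squares of order $q$, this replaces $n=q^3$ by $q^2\lceil\log_2q\rceil$, which is $O(\ln M)$.

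## 6 Conclusion

Counting from samples does not require near-uniformity. A sampler that loses $o(n)$ entropy on every restriction determines the logarithm of the count up to $o(n)$, through a lower bound that remains valid if the assumption is false. With variable equivalences, a logarithmic loss permits a fully polynomial approximation scheme, and this is the limit for black-box methods.

We have not determined the best error achievable in polynomial time for larger deficits. For black-box methods, it lies between $\Omega(\Delta)$ and $O(\sqrt{n\Delta}\,\log^2(n/\Delta))$. We have also not bounded the deficit of any particular local search sampler or evaluated the algorithms experimentally.
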